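\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newenvironment{prf}{\emph{Proof: }}{\hfill QED.}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GV}{\mathrm{GV}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}
\title{Lower Bounds on Sizes of Permutation Arrays\\ from Row and Column Stars}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $(n,d)$ permutation array (PA) is a set of permutations of $n$
symbols with pairwise Hamming distances at least $d$, and $P(n,d)$ is
the largest size of such a set. We improve the Gilbert-Varshamov bound
on $P(n,d)$ by attaching the coordinates of an algebraic geometry code
to both the rows and the columns of a permutation matrix. First, for
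$d=\lceil\alpha n\rceil$ with any fixed $0<\alpha<1$, we gain a factor
$e^{(c(\alpha)-o(1))n}$, where $c(\alpha)$ is explicit, positive, and
asymptotically optimal as $\alpha\to1$. Next, for
$d=\lceil n^{\alpha}\rceil$ with fixed $1/2<\alpha<1$ and large $n$, we
gain a factor $2.2^d$. Finally, for $d=\lceil\alpha n\rceil$ with fixed
$1-e/4<\alpha<1$, a randomized polynomial-time construction gives, with
high probability, PAs that exceed the Gilbert-Varshamov bound
exponentially and can be encoded, and decoded from fewer than $d/2$
errors, in deterministic polynomial time.
\end{abstract}

\section{Introduction}
Let $S_n$ be the group of permutations of $Z_n=\{0,1,\ldots,n-1\}$. The
distance $d(\sigma,\tau)$ of $\sigma,\tau\in S_n$ counts the points $i$
with $\sigma(i)\neq\tau(i)$. A subset of $S_n$ whose distinct members
are at distance at least $d$ is called an $(n,d)$ permutation array, or
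$(n,d)$ PA. We write $P(n,d)$ for the largest size of an $(n,d)$ PA.

The study of $P(n,d)$ goes back to the 1970s~\cite{FD}, and PAs were
later proposed for communication over power lines~\cite{CCD}. Few exact
values are known. This paper concerns lower bounds when $d$ grows with
$n$.

\subsection{Concepts and Notations}
A \emph{cell} is a pair $(i,j)\in Z_n\times Z_n$, lying in \emph{row}
$i$ and \emph{column} $j$. We view a set of cells as a bipartite graph
on the rows and columns. A permutation $\sigma$ is identified with the
perfect matching $\{(i,\sigma(i)):i\in Z_n\}$.

Let $D_k$ count the derangements of $k$ points. A ball of radius $d-1$
in $S_n$ has $V(n,d-1)=\sum_{k<d}\binom nk D_k$ elements, and we put
\[
\GV(n,d)=\frac{n!}{V(n,d-1)}.
\]
Each member of the ball around the identity moves only points of some
$(d-1)$-set, and $D_k\geq k!/3$ for $k\geq2$. Hence, for $3\leq d\leq n$,
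\begin{equation}\label{eq:gv}
(n-d+1)!\leq \GV(n,d)\leq 3\,(n-d+1)!.
\end{equation}
When $d=\lceil\alpha n\rceil$ with $0<\alpha<1$ fixed, we write
$\beta=1-\alpha$. Stirling's formula then gives
\begin{equation}\label{eq:gvlin}
\GV(n,d)=\left(\frac{\beta n}{e}\right)^{n-d}e^{O(\ln n)}
=\frac{n!}{n^d}\,e^{(\alpha+\beta\ln\beta)n+O(\ln n)}.
\end{equation}
A prime $p$ is called \emph{admissible} if $p\equiv-1\pmod{17}$.

\subsection{Previous Work on the Lower Bounds on $P(n,d)$}
The basic estimates are the following, the lower one being the
Gilbert-Varshamov bound.

\begin{prop}~\cite{FD}.\label{prop:basic}
$\GV(n,d)\leq P(n,d)\leq n!/(d-1)!$.
\end{prop}

Yang, Chen and Yuan improved the lower bound by the locally sparse graph
method of Jiang and Vardy~\cite{JV}.

\begin{prop}~\cite[Theorems 2 and 3]{YCY}.\label{prop:ycy}
The ratio $P(n,d)/\GV(n,d)$ is $\Omega(n)$ for $d=\alpha n$ with fixed
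$0<\alpha<1/2$. It is $\Omega(d\ln n)$ for $d=n^\alpha$ with fixed
$0<\alpha<1$.
\end{prop}

The first statement was also proved by Tait, Vardy and
Verstra\"ete~\cite{TVV}. For fixed $d$, Gao, Yang and Ge~\cite{GYG}
gained a factor $\Omega(\ln n)$. An algebraic bound was then found by
Jin~\cite{Jin} and by Wang, Zhang, Yang and Ge~\cite{WZYG}. Micheli and
Neri extended it from primes to prime powers.

\begin{prop}~\cite{Jin,WZYG,MN}.\label{prop:rs}
If $q\geq n$ is a prime power and $2<d<n$, then $P(n,d)\geq n!/q^{d-2}$.
\end{prop}

Since $V(n,d-1)\leq n^{d-1}$, this exceeds $\GV(n,d)$ by a factor of at
most $n$. We know of no published bound that gains more than a
polynomial factor in either range of Proposition~\ref{prop:ycy}.

The work closest to ours is that of Micheli and Neri~\cite{MN}. They
reduce the entries of a permutation to an alphabet $\F_q$, possibly with
$q<n$, and keep permutations whose reductions lie in one coset of a
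linear code of length $n$. Assuming that long almost MDS codes exist,
they improve Proposition~\ref{prop:rs} for large $d$.

\subsection{Our New Results}
As in~\cite{MN}, we use a small alphabet and choose a coset by
averaging. Our linear code, however, has between $2n$ and $4n$
coordinates, and a permutation determines only $n$ of them. Each
coordinate belongs to a row or a column and selects at most one cell in
it. A permutation is then found as a matching among the selected cells.
The idea of letting both sides of a bipartite graph select edges is due
to Walkup~\cite{Walkup}. The use of algebraic curves to pass a
Gilbert-Varshamov bound goes back to Tsfasman, Vl\u{a}du\c{t} and
Zink~\cite{TVZ}.

For real $2\leq m\leq3$ put $v=(m-2)(3-m)$, and let
$\lambda=\lambda(m)$ be the larger root of
\begin{equation}\label{eq:lambda}
z^2-\left(m-1-\frac vm\right)z+\frac{(m-1)(1+v)}{m^2}-v .
\end{equation}
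The roots are real by Lemma~\ref{lem:cycle}. Put $h(m)=0$ if
$\lambda\leq1$, and $h(m)=\ln\lambda-1+1/\lambda$ otherwise.

\begin{thm}\label{thm:general}
Let $n\geq7$, $1\leq d\leq n$ and $2\leq m\leq3$. Let $p$ be an
admissible prime with $q=p^2\geq n/m+\sqrt{n\ln n}$. Then
\[
P(n,d)\geq\frac{n!}{2W\,q^{d+8p}},\qquad\text{where}\quad
W=\sum_{w=0}^n\frac{(w+1)\,n!}{(n-w)!}
\left(\frac{\lambda(m)}{n}\right)^w .
\]
\end{thm}

\begin{thm}\label{thm:linear}
Fix $0<\alpha<1$, and let $c(\alpha)$ be the larger of
\[
c_1(\alpha)=\max_{2\leq m\leq3}\{\alpha\ln m-h(m)\}-\alpha-\beta\ln\beta
\qquad\text{and}\qquad
c_2(\alpha)=\beta\ln\frac{e}{4\beta}.
\]
Then $c(\alpha)>0$, and for $d=\lceil\alpha n\rceil$,
\[
P(n,d)\geq e^{(c(\alpha)-o(1))n}\,\GV(n,d).
\]
\end{thm}

\begin{thm}\label{thm:sublinear}
Suppose that $d/(\sqrt n\ln n)\to\infty$ and $d/n\to0$, as is the case
for $d=\lceil n^\alpha\rceil$ with fixed $1/2<\alpha<1$. Then for all
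large $n$,
\[
P(n,d)\geq 2.2^{\,d}\max\left\{\GV(n,d),\frac{n!}{n^{d-2}}\right\}.
\]
\end{thm}

Secondly, the exponent $c_2(\alpha)$ is attained by PAs with efficient
algorithms. This exponent is positive exactly when
$\alpha>1-e/4=0.3204\ldots$

\begin{thm}\label{thm:efficient}
Fix $0<\alpha<1$ and let $d=\lceil\alpha n\rceil$. A randomized
algorithm running in time polynomial in $n$ outputs a table which, with
probability $1-o(1)$, has the following properties.
\begin{enumerate}
\item It defines an $(n,d)$ PA of size at least
\[
(n/4)^{n-d}e^{-O(n/\ln n)}=e^{(c_2(\alpha)-o(1))n}\,\GV(n,d).
\]
\item Given the table, every message can be encoded in deterministic
polynomial time. It can be recovered in deterministic polynomial time
from any $n$-tuple over $Z_n$ that differs from its codeword in fewer
than $d/2$ positions.
\end{enumerate}
\end{thm}

Thirdly, we show in Section IV that the exponent in
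Theorem~\ref{thm:linear} is within $\beta\ln4$ of the best possible,
which makes it asymptotically optimal as $\alpha\to1$.

We claim no improvement for $d=O(\sqrt n\ln n)$, and in particular none
for $d=n^\alpha$ with $\alpha\leq1/2$.

\section{Improved Gilbert-Varshamov Bound by Star Systems}
We begin with three standard tools. The first describes a quotient of
the Hermitian curve, together with consequences of the Riemann-Roch
theorem.

\begin{prop}~\cite[Chapter 1 and Section 6.4]{St}.\label{prop:curve}
Let $p$ be admissible and $q=p^2$. The curve $Y^p+Y=X^{17}$ over $\F_q$
has genus $g=8(p-1)$ and $17q-16p\geq16q$ affine rational points. For
$k\geq0$, the monomials $X^iY^j$ with $i\geq0$, $0\leq j<p$ and
$pi+17j\leq k$ form a basis of a subspace $L(k)$ of its function field.
Moreover $\dim L(k)\geq k+1-g$, $L(k)L(k')\subseteq L(k+k')$, and a
nonzero member of $L(k)$ vanishes at no more than $k$ of these points.
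\end{prop}

The second is the prime number theorem for arithmetic progressions, with
its classical error term $O(xe^{-c\sqrt{\ln x}})$~\cite{Dav}. It shows
that for all large $z$ there is an admissible prime $p$ with
\begin{equation}\label{eq:prime}
z\leq p^2\leq z+z/\ln^4z .
\end{equation}

The third is Hoeffding's inequality~\cite{Hoe}. A sum of $t$ independent
$\{0,1\}$-valued variables exceeds its mean by $s\geq0$ or more with
probability at most $e^{-2s^2/t}$, and the same holds for the lower
tail.

\begin{defn}
A \emph{star partition} is a partition of the $n^2$ cells into sets
$S^1,\ldots,S^N$, called stars, each contained in one row or one column.
Empty stars are allowed. A \emph{star system} over $\F_q$ is a star
partition together with a labelling $\varphi$ of the cells by $\F_q$
that is injective on every star. For $\bu\in\F_q^N$ we put
\[
G(\bu)=\bigcup_{j=1}^N\{\gamma\in S^j:\varphi(\gamma)=u_j\}.
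\]
\end{defn}

A star partition has such a labelling whenever all its stars have at
most $q$ cells. We call a set of cells \emph{separated} if no two of
them lie in the same star. Every matching is separated.

\begin{lem}\label{lem:agree}
If $G(\bu)\cap G(\bu')$ contains a matching of $t$ cells, then $\bu$ and
$\bu'$ agree in at least $t$ coordinates.
\end{lem}
\begin{prf}
The $t$ cells lie in distinct stars. If such a cell $\gamma$ lies in
$S^j$, then $u_j=\varphi(\gamma)=u'_j$.
\end{prf}

\begin{lem}\label{lem:transfer}
Let $p$ be admissible, $q=p^2$ and $1\leq d\leq n$. Consider a star
system over $\F_q$ with $n\leq N\leq16q$. Let $\theta$ be the fraction
of $\bu\in\F_q^N$ for which $G(\bu)$ has a perfect matching. Then
$P(n,d)\geq\theta\,q^{n-d-8p}$.
\end{lem}
\begin{prf}
Evaluate $L(n-d)$ at $N$ distinct affine rational points. Since
$n-d<N$, this gives a linear code $C\subseteq\F_q^N$ with
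$|C|\geq q^{n-d-8p}$ whose distinct words agree in at most $n-d$
coordinates. Some coset of $C$ contains at least $\theta|C|$ words $\bu$
for which $G(\bu)$ has a perfect matching. Choose one perfect matching
for each of these words. By Lemma~\ref{lem:agree}, the permutations
chosen for two distinct words share at most $n-d$ cells. So they are
distinct and form an $(n,d)$ PA.
\end{prf}

To make $\theta$ large we use a random star partition. Fix
$2\leq m\leq3$, and give every row one star. The columns are treated
independently of each other, as follows. A column receives $b$ stars,
where $b=2$ with probability $m-2$ and $b=1$ otherwise. Given $b$, each
cell of the column independently joins one star. It joins each of the
$b$ stars of its column with probability $1/m$, and the star of its row
with probability $1-b/m$. Note that $b$ has mean $m-1$ and variance $v$.

\begin{lem}\label{lem:cycle}
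The roots of (\ref{eq:lambda}) are real, and $\lambda>0$. A fixed cycle
through $\ell\geq2$ rows and $\ell$ columns is separated with
probability at most $2(\lambda/m)^\ell$.
\end{lem}
\begin{prf}
Call a row or column of the cycle bad if its two cells on the cycle lie
in the same star. The cycle is separated exactly when nothing is bad.
Number its rows cyclically. By inclusion-exclusion over the rows, the
required probability is
\[
\sum_{\epsilon\in\{0,1\}^\ell}(-1)^{\epsilon_1+\cdots+\epsilon_\ell}
\Pr[\text{every row $i$ with $\epsilon_i=1$ is bad, and no column is bad}].
\]
A row is bad exactly when both of its cells on the cycle join the row
star. So the displayed event imposes one condition on each column, and
these conditions are independent. The condition on the column between
rows $i$ and $i+1$ has probability $M_{\epsilon_i\epsilon_{i+1}}$, where
\begin{gather*}
M_{00}=1-\frac{\E b}{m^2}=1-\frac{m-1}{m^2},\qquad
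M_{01}=M_{10}=\E\left[1-\frac bm\right]=\frac1m,\\
M_{11}=\E\left[\left(1-\frac bm\right)^2\right]=\frac{1+v}{m^2}.
\end{gather*}
Here we used that a column cannot be bad once one of its two cells joins
a row star. The sum therefore equals $\operatorname{tr}(T^\ell)$, where
\[
T=\begin{pmatrix}M_{00}&-M_{01}\\ M_{10}&-M_{11}\end{pmatrix}.
\]
The characteristic polynomial of $mT$ is (\ref{eq:lambda}). The
eigenvalues are real because
\[
M_{00}+M_{11}=1-(1-2/m)^2\geq 2/m=2M_{01}.
\]
Their sum is positive, so the larger one is positive and is at least the
absolute value of the other. Hence
$\operatorname{tr}(T^\ell)\leq2(\lambda/m)^\ell$.
\end{prf}

\begin{lem}\label{lem:theta}
Under the assumptions of Theorem~\ref{thm:general}, there is a star
system over $\F_q$ with $2n\leq N\leq3n$ and
$\theta\geq n!\,q^{-n}/(2W)$.
\end{lem}
\begin{prf}
For a star partition let
\[
R=\sum_{\substack{\sigma,\tau\in S_n\\ \sigma\cup\tau\text{ separated}}}
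q^{-d(\sigma,\tau)} .
\]
Suppose that $d(\sigma,\tau)=w$. Then $\sigma^{-1}\tau$ is a derangement
of a $w$-set, say with $\kappa$ cycles. The symmetric difference of the
matchings $\sigma$ and $\tau$ consists of $\kappa$ vertex-disjoint
cycles through $w$ rows in all. These cycles use disjoint sets of
columns, so in the random partition they are separated independently. By
Lemma~\ref{lem:cycle}, $\sigma\cup\tau$ is separated with probability at
most $2^\kappa(\lambda/m)^w$. The sum of $2^{\text{number of cycles}}$
over all permutations of $w$ points is $(w+1)!$. As $mq\geq n$, we get
\[
\E R\leq n!\sum_{w=0}^n\binom nw(w+1)!
\left(\frac{\lambda}{mq}\right)^w\leq n!\,W .
\]
Thus $R>2\,n!\,W$ with probability at most $1/2$.

The size of a row star is binomial with parameters $n$ and $1/m$. So is
the size of a column star, given that it exists. By Hoeffding's
inequality, some star has more than $q$ cells with probability at most
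$3n\cdot n^{-2}<1/2$. We may therefore fix a star system with
$R\leq2\,n!\,W$.

Now choose $\bu$ uniformly, and let $U$ count the perfect matchings of
$G(\bu)$. A set of $t$ cells lies in $G(\bu)$ with probability $q^{-t}$
if it is separated. Otherwise it never does, since $\varphi$ is
injective on stars. As $|\sigma\cup\tau|=n+d(\sigma,\tau)$, we have
$\E U=n!\,q^{-n}$ and $\E U^2=Rq^{-n}$. The Cauchy-Schwarz inequality
gives $\theta\geq(\E U)^2/\E U^2\geq n!\,q^{-n}/(2W)$.
\end{prf}

\emph{Proof of Theorem~\ref{thm:general}:} The system in
Lemma~\ref{lem:theta} has $n\leq N\leq3n\leq9q$. Apply
Lemma~\ref{lem:transfer} to it. \hfill QED.

For the asymptotic statements it remains to estimate $W$.

\begin{lem}\label{lem:asym}
Fix $2\leq m\leq3$. If $d\leq n$ and $d/(\sqrt n\ln n)\to\infty$, then
\[
P(n,d)\geq\frac{n!}{n^d}\,m^d\,e^{-h(m)n-o(d)} .
\]
\end{lem}
\begin{prf}
If $\lambda\leq1$, then $W\leq(n+1)^2$. If $\lambda>1$, then substituting
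$j=n-w$ gives
\[
W\leq(n+1)\,n!\left(\frac\lambda n\right)^n
\sum_{j\geq0}\frac{(n/\lambda)^j}{j!}
=e^{(\ln\lambda-1+1/\lambda)n+O(\ln n)} .
\]
In both cases $W\leq e^{h(m)n+o(d)}$. By (\ref{eq:prime}) we can apply
Theorem~\ref{thm:general} with $q=(1+o(1))n/m$. Then
$q^d=(n/m)^de^{o(d)}$ and $q^{8p}=e^{O(\sqrt n\ln n)}=e^{o(d)}$.
\end{prf}

For $m=11/5$, the polynomial (\ref{eq:lambda}) is
$z^2-\frac{62}{55}z+\frac{386}{3025}$, so
\begin{equation}\label{eq:22}
\lambda(11/5)=\frac{31+\sqrt{575}}{55}<\frac{31+24}{55}=1 .
\end{equation}

\emph{Proof of Theorem~\ref{thm:linear}:} Lemma~\ref{lem:asym} and
(\ref{eq:gvlin}) give the bound with exponent $c_1(\alpha)$. The bound
with exponent $c_2(\alpha)$ is part of Theorem~\ref{thm:efficient},
which is proved independently in Section III.

It remains to check positivity. For $\alpha\geq1/2$ we have
$c_2(\alpha)>0$. By (\ref{eq:22}),
\[
c_1(\alpha)\geq\alpha\ln2.2-\alpha-(1-\alpha)\ln(1-\alpha).
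\]
The right side is concave in $\alpha$. It vanishes at $0$ and equals
$(\ln4.4-1)/2>0$ at $1/2$. Hence it is positive for $0<\alpha\leq1/2$.
\hfill QED.

\emph{Proof of Theorem~\ref{thm:sublinear}:} By (\ref{eq:22}) and
continuity, there is a constant $m\in(2.2,3]$ with $\lambda(m)<1$, and
so $h(m)=0$. Lemma~\ref{lem:asym} gives
$P(n,d)\geq n!\,n^{-d}m^de^{-o(d)}$. Since $d=o(n)$ and $\ln n=o(d)$,
(\ref{eq:gv}) shows that $\GV(n,d)=n!\,n^{-d}e^{o(d)}$. The quantity
$n!/n^{d-2}$ has the same form. As $m>2.2$, the theorem follows.
\hfill QED.

\section{Improved Gilbert-Varshamov Bound with Efficient Encoding and Decoding}
Section II keeps only those words of a coset whose graphs have perfect
matchings, and it gives no way to find them. We now give two stars to
every row and every column. It turns out that \emph{every} word can then
be used, after a constant has been added to its coordinates.

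Throughout this section $n$ is large, $N=4n$, and
\[
r=\lceil n/\ln^2n\rceil,\qquad K=\lceil\ln^4n\rceil .
\]
Let $p$ be the least admissible prime with $q=p^2\geq n/4+\sqrt{n\ln n}$.
By (\ref{eq:prime}), $0\leq4q-n=O(n/\ln^4n)$. Also $K<p$, so
$0,1,\ldots,K-1$ are distinct in $\F_q$. We write $\bu+j$ for the word
obtained by adding $j$ to every coordinate of $\bu$.

Put each cell, independently and uniformly, into one of the four stars
of its row and its column. If a star has more than $q$ cells, the
construction fails. Otherwise label the stars by independent uniformly
random injections into $\F_q$. The next lemma adapts the counting of
Hall obstructions used for random graphs in~\cite{Walkup}.

\begin{lem}\label{lem:all}
With probability $1-o(1)$ the construction does not fail and has the
following property. For every $\bu\in\F_q^{4n}$ there is $0\leq j<K$
such that $G(\bu+j)$ has a matching of more than $n-r$ cells.
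\end{lem}
\begin{prf}
Consider two conditions on the partition.
\begin{enumerate}
\item Every star has at most $q$ cells.
\item For every set $A$ of rows and every set $B$ of columns, at least
$|A||B|/2-n^{3/2}$ cells of $A\times B$ lie in row stars, and at least
that many lie in column stars.
\end{enumerate}
By Hoeffding's inequality these fail with probabilities at most $4/n$
and $2\cdot4^ne^{-2n}$ respectively. Fix a partition satisfying both.
Pad each star with dummy elements to size $q$, and regard its labelling
as a uniformly random bijection with $\F_q$.

Fix $\bu$. At step $j=0,\ldots,K-1$, reveal in every star the element
selected by $\bu+j$. Say that the step fails if $G(\bu+j)$ has no
matching of more than $n-r$ cells. In that case, by K\"onig's theorem,
there are sets $A$ of $a$ rows and $B$ of $b$ columns such that
$a+b=n+r$ and $G(\bu+j)$ misses $A\times B$. Necessarily $a,b\geq r$.

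Fix sets $A,B$ of such sizes, and condition on the earlier steps. The
stars make their selections independently and uniformly among their
unrevealed elements. A star with $f$ cells in $A\times B$ misses
$A\times B$ with probability at most
\[
1-\frac{f-K}{q}\leq\frac{4(q-f+K)}{n}.
\]
By condition 2), the average of the right side over the $2a$ stars of
the rows in $A$ is at most
\[
\frac{4q-b+2n^{3/2}/r+4K}{n}\leq\frac{n-b+r/4}{n}=\frac{a-3r/4}{n}=:x .
\]
Likewise its average over the $2b$ stars of the columns in $B$ is at
most $y:=(b-3r/4)/n$. By the inequality of arithmetic and geometric
means, $A\times B$ is missed with probability at most $x^{2a}y^{2b}$.

Since $0<x,y<1$, the binomial theorem gives
\[
\binom nb\leq x^{-(a-r)}(1-x)^{-b},\qquad
\binom na\leq y^{-(b-r)}(1-y)^{-a}.
\]
Furthermore
\[
\frac{x}{1-y}=\frac{a-3r/4}{a-r/4}\leq1-\frac r{2a},\qquad
\frac{y}{1-x}=\frac{b-3r/4}{b-r/4}\leq1-\frac r{2b}.
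\]
Consequently
\[
\binom na\binom nb x^{2a}y^{2b}\leq
(xy)^r\left(\frac{x}{1-y}\right)^a\left(\frac{y}{1-x}\right)^b
\leq e^{-r}.
\]
Summing over $a$, each step fails with conditional probability at most
$ne^{-r}$. So the probability that all $K$ steps fail for some $\bu$ is
at most $q^{4n}(ne^{-r})^K$. This tends to $0$, because $q\leq n$ and
$rK\geq n\ln^2n$.
\end{prf}

\emph{Proof of Theorem~\ref{thm:efficient}:} The table consists of the
random star system and of $4n\leq16q$ distinct affine rational points of
the curve in Proposition~\ref{prop:curve}, one for each star. Since
$q\leq n$, the prime, the field and the points can be found by
exhaustive search in polynomial time. Assume that the system has the
property in Lemma~\ref{lem:all}. Put
\[
k=n-d-2r-g,
\]
which exceeds $g$ for large $n$. We identify a function in $L(k)$ with
its word of values at the $4n$ points.

\emph{Encoding.} The messages are the linear combinations $f$ of the
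nonconstant basis monomials of $L(k)$. Given $f$, compute maximum
matchings in $G(f+j)$ for $0\leq j<K$. Take the first one with more than
$n-r$ cells, and put $F=f+j$. Pair the remaining rows and columns in
increasing order. This yields, in polynomial time, a permutation
$\sigma_f$ with fewer than $r$ cells outside $G(F)$.

\emph{Distance and size.} Distinct messages $f,f'$ give distinct
functions $F,F'\in L(k)$. By Lemma~\ref{lem:agree} and
Proposition~\ref{prop:curve}, at most $k$ cells of
$\sigma_f\cap\sigma_{f'}$ lie in $G(F)\cap G(F')$. Hence
$|\sigma_f\cap\sigma_{f'}|\leq k+2r\leq n-d$. So the permutations
$\sigma_f$ form an $(n,d)$ PA of size at least
\[
q^{k-g}=q^{n-d-2r-2g}\geq(n/4)^{n-d}e^{-O(n/\ln n)} .
\]
The comparison with $\GV(n,d)$ follows from (\ref{eq:gvlin}).

\emph{Decoding.} We use the standard error locator method for algebraic
geometry codes~\cite{SV}. Suppose that $(a_0,\ldots,a_{n-1})$ differs
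from $\sigma_f$ in at most $\lfloor(d-1)/2\rfloor$ positions, and put
$t=\lfloor(d-1)/2\rfloor+r$. Let $Q_i$ be the point attached to the star
containing $(i,a_i)$, and let $z_i=\varphi(i,a_i)$. Call $i$ good if
$(i,a_i)\in\sigma_f\cap G(F)$. At least $n-t$ positions are good. Their
points $Q_i$ are distinct and satisfy $F(Q_i)=z_i$.

By linear algebra, find a nonzero pair
$(\Lambda,\Gamma)\in L(t+g)\times L(t+g+k)$ with
\[
\Gamma(Q_i)=z_i\Lambda(Q_i)\qquad\text{for all }i\in Z_n .
\]
Such a pair exists. Indeed, $\dim L(t+g)>t$, so some nonzero
$\Lambda\in L(t+g)$ vanishes at $Q_i$ whenever $i$ is not good, and then
$\Gamma=\Lambda F$ works.

For any solution, $\Gamma-\Lambda F\in L(t+g+k)$ has at least $n-t$
distinct zeros. Our choice of $k$ gives $n-t>t+g+k$. Hence
$\Gamma=\Lambda F$, and in particular $\Lambda\neq0$. If $F'\in L(k)$
satisfies $\Lambda(Q)F'(Q)=\Gamma(Q)$ at all $4n$ points $Q$, then
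$\Lambda(F'-F)$ has more than $t+g+k$ zeros, so $F'=F$. A second linear
system thus yields $F$, and deleting its constant term yields $f$.
\hfill QED.

\section{Comparison of Bounds for Certain Cases}
Let $H(\alpha)=-\alpha\ln\alpha-\beta\ln\beta$. The upper bound in
Proposition~\ref{prop:basic} limits how far Theorem~\ref{thm:linear} can
be improved.

\begin{cor}
Fix $0<\alpha<1$ and let $d=\lceil\alpha n\rceil$. Then
\[
c(\alpha)-o(1)\leq\frac1n\ln\frac{P(n,d)}{\GV(n,d)}\leq H(\alpha)+o(1),
\]
and $0\leq H(\alpha)-c(\alpha)\leq\beta\ln4$. In particular,
$c(\alpha)/H(\alpha)\to1$ as $\alpha\to1$.
\end{cor}
\begin{prf}
By Proposition~\ref{prop:basic} and (\ref{eq:gv}),
$P(n,d)/\GV(n,d)\leq\binom n{d-1}=e^{(H(\alpha)+o(1))n}$. Together with
Theorem~\ref{thm:linear}, this gives the displayed inequalities and
$c(\alpha)\leq H(\alpha)$. Since $-\alpha\ln\alpha\leq\beta$,
\[
H(\alpha)-c_2(\alpha)=-\alpha\ln\alpha+\beta\ln(4/e)\leq\beta\ln4 .
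\]
Finally $H(\alpha)/\beta\geq\ln(1/\beta)\to\infty$ as $\alpha\to1$.
\end{prf}

Table~\ref{table:values} lists some values, rounded so that the bounds
remain valid. The entry $m=4$ means that $c_2$ is used. On this scale
the gains in Propositions~\ref{prop:ycy} and~\ref{prop:rs} have exponent
at most $0$.

\begin{table}[h]
\centering
\caption{Asymptotic bounds on $\frac1n\ln(P(n,d)/\GV(n,d))$ for
$d=\lceil\alpha n\rceil$}\label{table:values}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$\alpha$ & 0.1 & 0.3 & 0.5 & 0.7 & 0.9 & 0.99\\
\hline
$m$ & 2.2 & 2.3 & 2.5 & 3 & 4 & 4\\
Lower bound from Theorem~\ref{thm:linear}
 & 0.073 & 0.192 & 0.261 & 0.266 & 0.191 & 0.042\\
Upper bound $H(\alpha)$ & 0.326 & 0.611 & 0.694 & 0.611 & 0.326 & 0.057\\
\hline
\end{tabular}
\end{table}

\emph{Remark:} Both arguments depend on having stars in the columns as
well as in the rows. Suppose that in Section II each cell instead joined
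a star of its own row, independently and with common probabilities of at
most $1/m$. A cycle through $\ell$ rows would then be separated with
probability at least $(1-1/m)^\ell$. So $\lambda$ would be replaced by at
least $m-1$, and the proof of Theorem~\ref{thm:sublinear} would stop at
the base $2$. In contrast, $\lambda(m)<m-1$ for all $2\leq m\leq3$: the
roots of (\ref{eq:lambda}) have sum at most $m-1$, and its value at
$m-1$ is $(m-1-v)/m^2>0$. As for Section III, if all stars lie in rows,
then for uniform $\bu$ each column is isolated in $G(\bu)$ with
probability $(1-1/q)^n$. This stays bounded away from $0$ whenever $q$
is proportional to $n$.

\end{document}
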